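# The Equations Satisfied by the UMVUE of a Log-Affine Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MLE (maximum likelihood estimator) of a log-affine model lies on a toric variety. The UMVUE (uniformly minimum variance unbiased estimator), which drives the direct sampling algorithm, generally does not. We ask which equations it satisfies instead. For every log-affine model, the algebraic relations among the conditional moments of the counts are exactly the equations of a minuscule variety, such as a projective space or a Grassmannian, whose Euler characteristic is the maximum likelihood degree. It follows that the UMVUE is algebraic only if the MLE is rational. The dimension of the variety is the least number of quantities that a rational recursion must carry to run the exact algorithm. For $p\times q$ tables with Cauchy odds ratios, the variety is a Grassmannian, and a table of $n$ counts can be drawn exactly in $O(pqn)$ operations.

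## 1 Introduction

Fix a configuration matrix $A\in\mathbb Z^{d\times m}$ with columns $a_1,\dots,a_m$, and weights $x\in\mathbb R^m_{>0}$. The associated log-affine model has the expected counts $\mu_j=x_jt^{a_j}$, $t\in\mathbb R^d_{>0}$. After a change of coordinates, the columns generate $\mathbb Z^d$ and the first row is $(1,\dots,1)$. We leave aside the trivial case $d=1$. For a vector of counts $U$, the first component $n$ of the sufficient statistics $b=AU$ is then the total count.

The conditional distribution of $U$ given $b$ is normalized by the $A$-hypergeometric polynomial
$$Z(b)=\sum_{u\in\mathbb N^m,\ Au=b}\frac{x^u}{u!},\qquad b\in\mathbb Z^d .$$
This function is positive on the semigroup $\mathbb NA$, vanishes elsewhere, and satisfies
$$b\,Z(b)=\sum_{j}a_jx_jZ(b-a_j).\tag{1}$$
The conditional factorial moments are
$$\mathbf E\Big[\prod_jU_j(U_j-1)\cdots(U_j-v_j+1)\,\Big|\,b\Big]=x^v\frac{Z(b-Av)}{Z(b)}.\tag{2}$$
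Under Poisson sampling, (2) is the UMVUE of $\mu^v$. In particular, the UMVUE of $\mu_j$ is $\tilde\mu_j(b)=x_jZ(b-a_j)/Z(b)$.

The direct sampling algorithm [11] draws exactly from the conditional distribution by moving from $b$ to $b-a_j$ with probability $\tilde\mu_j(b)/n$. Its general implementation [13] transports a long auxiliary vector along the path by connection matrices. To avoid this cost, Mano [12] replaced the UMVUE by the MLE $\hat\mu_j=x_jt^{a_j}$, where $t$ solves the likelihood equations
$$\sum_ja_jx_jt^{a_j}=b.\tag{3}$$
The number $r$ of solutions $t\in(\mathbb C^*)^d$ for generic $b$ is the *ML degree*.

Haberman [7] objected that the UMVUE leaves the model, and Mano proved that for a graphical model it stays in the model precisely in the decomposable case. We ask where it lies when it does leave. Takayama, Kuriki and Takemura [20] studied the range of $\tilde\mu$ when $b$ is fixed and $x$ varies. In the algorithm, $x$ is fixed and $b$ varies, which leads to the following definition.

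**Definition 1.1.** Let $K=\mathbb C(b)$ and $\mathcal S=K[z_c:c\in\mathbb Z^d]$. A homogeneous $P\in\mathcal S$ is a *relation* if it vanishes at $z_c=Z(b-c)$ for all $b$ in some integer translate of $\mathbb NA$, outside some algebraic hypersurface. The relations span an ideal $\mathcal R$. Let $V$ be the degree one part of $\mathcal S/\mathcal R$. The *UMVUE variety* is
$$X=\operatorname{Proj}(\mathcal S/\mathcal R)\subset\mathbb P(V^*).$$

By (2), $X$ records all polynomial equations among the sufficient statistics and the conditional moments.

An irreducible representation of a connected reductive group is *minuscule* if its weights form one orbit of the Weyl group. The closed orbit in its projective space is a *minuscule variety*. These varieties are the Segre products of the following ones, the empty product being a point [2, Chapter VIII, §7.3].

| Variety | Dimension | Number of homogeneous coordinates |
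|---|---|---|
| Grassmannian $\mathrm{Gr}(k,l)$, including $\mathbb P^{l-1}$ | $k(l-k)$ | $\binom lk$ |
| Even-dimensional quadric, $k\ge4$ | $2k-2$ | $2k$ |
| Spinor variety, $k\ge5$ | $\binom k2$ | $2^{k-1}$ |
| Cayley plane | 16 | 27 |
| Freudenthal variety | 27 | 56 |

**Theorem 1.2.** *The following hold for every $A$ and every $x\in\mathbb R^m_{>0}$.*

(i) *The ideal $\mathcal R$ is prime, $\dim_KV=r$, and a relation with polynomial coefficients holds at every $b\in\mathbb Z^d$.*

(ii) *In a suitable basis of $V$, the ideal of $X$ is generated by that of a complex minuscule variety $X_0\subset\mathbb P^{r-1}$. The Euler characteristic of $X_0$ is $r$, and $\mathcal R$ is generated by linear and quadratic forms.*

No genericity is assumed, so the theorem covers all log-linear models ($x=1$).

**Example 1.3** ($2\times2$ tables). If the odds ratio is one, then $r=1$ and $X$ is a point. Otherwise $r=2$ and $X=\mathbb P^1$. We will see that the UMVUEs are then Zariski dense in $\mathbb C^4$.

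The linear part of the theorem rests on known results. The recurrences for Euler integrals have rank equal to the ML degree, by work of Loeser and Sabbah [10] and of Matsubara-Heo and Telen [14]. The latter also showed that these recurrences degenerate to the likelihood equations.

The closest precedent for the nonlinear part is Krämer's theorem on abelian varieties [9, Theorem 1.7 and Corollary 1.9]. It states that a $\mathscr D$-module whose characteristic cycle is irreducible, and is not stable under a translation, gives a minuscule representation of its Tannaka group. Such groups were introduced for tori in [4]. Our Lemma 2.4 adapts Krämer's grading by critical points, an idea also present in the formal theory of difference equations [17].

A Galois group alone does not say which equations one particular solution satisfies, since that depends on the orbit of the solution. Our main point is that $Z$ always lies on the closed orbit, and so satisfies as many equations as possible. We prove this through an integral with a single real saddle point.

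Section 2 proves Theorem 1.2, apart from a descent argument given in the Appendix. Section 3 draws the consequences for estimation and direct sampling. Section 4 discusses the scope of the results.

## 2 The UMVUE variety

Write $a_j=(1,a_j')$, $b=(n,b')$, $c=(c_0,c')$ and $t=(t_0,t')$, and put
$$g(t')=\sum_jx_jt'^{a_j'},\qquad f(t)=t_0\,g(t').$$
The shift $\sigma_c$ sends a function $F(b)$ to $F(b-c)$. It acts on $\mathcal S$ by shifting the coefficients and adding $c$ to the index of each variable. A subspace or an ideal is *stable* if all shifts preserve it.

### 2.1 The UMVUE and the conjugate prior

Let $C$ be the interior of the cone spanned by the columns of $A$. For $\operatorname{Re}b\in C$, define
$$I(b)=\int_{\mathbb R^d_{>0}}e^{-f(t)}t^b\,\frac{dt}t=\Gamma(n)J(b),\qquad J(b)=\int_{\mathbb R^{d-1}_{>0}}\frac{t'^{b'}}{g(t')^{n}}\,\frac{dt'}{t'} .$$
These integrals normalize the conjugate priors of [3]. We first recover $Z$ from them by continuing to negative sample sizes. The continuation is a case of [15], and the limit is a form of Ramanujan's master theorem.

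**Lemma 2.1.** *The function $I$ extends meromorphically to $\mathbb C^d$. Put $Y(b)=e^{\pi\sqrt{-1}\,n}I(-b)$. For each $v\in C$ there is $\kappa>0$ such that*
$$\lim_{\epsilon\to0}\epsilon^d\,Y(b-\epsilon v)=\kappa Z(b)\qquad\text{for all }b\in\mathbb Z^d .$$

*Proof.* Subdivide the inner normal fan of the polytope $\operatorname{conv}(a_j')$ into rational simplicial cones. Let $\nu_1,\dots,\nu_{d-1}$ be integer generators of one cone, and let $a_*'$ be the vertex at which they all attain their minimum. The substitutions $t'=\prod_ky_k^{\nu_k}$ express $J(b)$ as the sum, over the cones, of
$$|\det\nu|\int_{[0,1]^{d-1}}h(y)^{-n}\prod_ky_k^{\ell_k(b)-1}\,dy,\qquad \ell_k(b)=\nu_k\cdot(b'-na_*').\tag{4}$$
Here $h$ is a polynomial that is positive on the closed cube, and $\ell_k>0$ on $C$. Repeated integration by parts shows that (4) is $\prod_k\Gamma(\ell_k(b))$ times an entire function. This gives the continuation, and it shows that $J$ has poles of order at most $d-1$ along lines of direction $v$.

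Hence the limit in the statement exists. Call it $Z^*(b)$. It vanishes for $n<0$, because $\Gamma(-n)$ is then finite. At $b=\epsilon v$, the integral (4) is asymptotic to $|\det\nu|\,\epsilon^{1-d}/\prod_k\ell_k(v)$. Therefore $\kappa:=Z^*(0)>0$.

Integration by parts gives $bI(b)=\sum_ja_jx_jI(b+a_j)$. Thus $Y$ satisfies (1), and so does $Z^*$. For $n=0$, (1) forces $Z^*(b)=0$ unless $b=0$. For $n>0$, the first component of (1) determines $Z^*$ by induction on $n$. Hence $Z^*=\kappa Z$. ∎

Let $\mathcal R_Y$ be spanned by the homogeneous $P\in\mathcal S$ that vanish identically at $z_c=\sigma_cY$. This ideal is prime, because meromorphic functions form a field. By Lemma 2.1, such a $P$ with polynomial coefficients vanishes at $z_c=Z(b-c)$ for every $b\in\mathbb Z^d$. In particular, $\mathcal R_Y\subset\mathcal R$.

Proposition 2.5 will show that the two ideals are equal. Until then, we define $V$ and $X$ using $\mathcal R_Y$. Thus $V$ is the $K$-span of the functions $\sigma_cY$. Let $\mathcal I\subset\operatorname{Sym}V$ be the ideal of $X$.

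By [14, Theorem 1.2], the space of integrands $K[t'^{\pm1},g^{-1}]\,t'^{b'}g^{-n}$, taken modulo integration by parts, has dimension $r$ over $K$. Integration maps it onto the span of the shifts of $J$. Since $\Gamma(n+c_0)/\Gamma(n)\in K$, we obtain
$$\dim_KV\le r.\tag{5}$$

### 2.2 Expansion around the MLE

The equations (3) make $\mathbb C(t)$ an extension of $K$ of degree $r$. The coordinates $t'$ are algebraic in $\beta=b'/n$, and $t_0=n/g(t')$. Let $L_0$ be the Galois closure of $\mathbb C(t')$ over $\mathbb C(\beta)$. Its Galois group $\Pi$ permutes the solutions $t_{(1)}=t,t_{(2)},\dots,t_{(r)}$ of (3) transitively.

Put $L=L_0((1/n))\supset K$. Each derivation $\partial/\partial b_i$ maps $L_0n^k$ into $L_0n^{k-1}$. Taylor's formula therefore extends the shifts to automorphisms of $L$. These commute with $\Pi$ and satisfy
$$\sigma_c(h)=h\,(1+O(1/n)),\qquad h\in L.\tag{6}$$

**Lemma 2.2.** *There is a $K$-linear map $e_1:V\to\mathbb C(t')((1/n))$ such that*

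(a) $e_1(\sigma_cY)=t^c(1+O(1/n))$;

(b) $e_1(\sigma_cF)=e_1(\sigma_cY)\,\sigma_c(e_1(F))$ *for all $F\in V$;*

(c) *a homogeneous $P\in\operatorname{Sym}V$ vanishes at $e_1$ if and only if $P\in\mathcal I$.*

*Proof.* Take $b=-\tau(1,\beta)$, with $\beta$ in the interior of the polytope and $\tau\to+\infty$. In the coordinates $t'=e^\xi$,
$$Y(b-c)=e^{-\pi\sqrt{-1}\,\tau}(-1)^{c_0}\,\Gamma(\tau+c_0)\int_{\mathbb R^{d-1}}e^{-\tau\phi(\xi)}h_c(\xi)\,d\xi,\tag{7}$$
where $\phi(\xi)=\log g(e^\xi)-\beta\cdot\xi$ and $h_c(\xi)=e^{c'\cdot\xi}g(e^\xi)^{-c_0}$. The function $\phi$ is analytic, has positive definite Hessian, and grows at least linearly. It attains its minimum $\phi_0$ at the MLE.

For $F\in V$, Laplace's method expands $F/Y$ in powers of $1/n$, locally uniformly in $\beta$ outside a hypersurface. The exponential factor and the square root of the Hessian determinant cancel in the ratio, so the coefficients are rational in the MLE $t'$. Define $e_1(F)$ to be this expansion.

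The leading term of (7) gives (a). For (b), write $\sigma_cF/Y=(\sigma_cY/Y)\,\sigma_c(F/Y)$. By local uniformity, the expansion of $\sigma_c(F/Y)$ is obtained from that of $F/Y$ by Taylor's formula.

In (c), it is clear that the elements of $\mathcal I$ vanish at $e_1$. For the converse we must exclude a nonzero but exponentially small remainder. For $\alpha>0$, let $\mathcal L_\alpha$ be the space of functions
$$\int_0^\infty e^{-\tau w}w^{\alpha-1}\rho(w)\,dw$$
that converge absolutely for large $\tau$ and have $\rho$ real analytic on all of $[0,\infty)$. The convolution of two such densities is
$$w^{\alpha+\alpha'-1}\int_0^1s^{\alpha-1}(1-s)^{\alpha'-1}\rho_1(sw)\,\rho_2((1-s)w)\,ds .$$
Hence $\mathcal L_\alpha\mathcal L_{\alpha'}\subset\mathcal L_{\alpha+\alpha'}$. Also $1/\tau\in\mathcal L_1$ and $\mathcal L_{\alpha+1}\subset\mathcal L_\alpha$. If an element of $\mathcal L_\alpha$ decays faster than every power of $\tau$, then the Taylor series of $\rho$ at $0$ vanishes by Watson's lemma. By analyticity, that element is zero.

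The integral in (7), multiplied by $e^{\tau\phi_0}$, belongs to $\mathcal L_{(d-1)/2}$. To see this, integrate first over the compact level sets $\phi-\phi_0=w$. The resulting density is analytic for $w>0$, because $\phi$ has no other critical point. It has the required form at $w=0$ by the analytic Morse lemma, since odd terms integrate to zero over spheres.

Now suppose that $P$ has degree $k\ge1$ and vanishes at $e_1$. Write it as a polynomial in the $\sigma_cY$ and clear denominators. Its value along the ray is an element of $\mathcal L_{k(d-1)/2}$, multiplied by a nonzero rational function of $\tau$ and by $\big(e^{-\pi\sqrt{-1}\,\tau}\Gamma(\tau)e^{-\tau\phi_0}\big)^k$. That element decays faster than every power, so it is zero. Varying $\beta$, we find that the meromorphic function defined by $P$ vanishes on an open subset of $\mathbb R^d$. Hence $P\in\mathcal I$. ∎

Applying $\Pi$ to $e_1$ gives maps $e_1,\dots,e_r:V\to L$. Each $e_i$ satisfies (a)–(c) with $t_{(i)}$ in place of $t$.

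**Proposition 2.3.** *If $t^{c^{(1)}},\dots,t^{c^{(r)}}$ is a $K$-basis of $\mathbb C(t)$, then the $\sigma_{c^{(k)}}Y$ form a basis of $V$. The $e_i$ form a basis of $V^*\otimes L$.*

*Proof.* By separability, $\det\big(t_{(i)}^{c^{(k)}}\big)\ne0$. By (a), this determinant is the leading term of $\det\big(e_i(\sigma_{c^{(k)}}Y)\big)$. Now use (5). ∎

Such monomials exist, because $K[t^{\pm1}]=\mathbb C(t)$. After multiplying them by a common monomial, we may take all $c^{(k)}\in\mathbb NA$. So the moments (2) already give a full set of coordinates on $X$.

### 2.3 Minimality

Let $y_1,\dots,y_r$ be the basis of $V\otimes L$ dual to the $e_i$, and let $\Omega$ be an algebraic closure of $L$.

**Lemma 2.4.** *There are distinct integers $\omega_1,\dots,\omega_r$ such that the one-parameter group $\lambda(s):y_i\mapsto s^{\omega_i}y_i$ preserves $W\otimes\Omega$ for every stable subspace $W\subset\operatorname{Sym}^kV$ and every $k$.*

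*Proof.* Let $\Lambda\subset(L^*)^d$ be the multiplicative group generated by the $t_{(i)}$. Suppose that $\zeta=t_{(i)}/t_{(l)}$ has finite order. Then $\zeta$ is constant, and (3) gives $f(\zeta t_{(l)})=n=f(t_{(l)})$. The coordinates of $t_{(l)}$ are algebraically independent over $\mathbb C$, so $\zeta^{a_j}=1$ for all $j$. Hence $\zeta=1$ and $i=l$. There is therefore a homomorphism $\omega:\Lambda\to\mathbb Z$ whose values $\omega_i=\omega(t_{(i)})$ are distinct.

By (b), $\sigma_cy_i=\chi_{i,c}\,y_i$, where $\chi_{i,c}=e_i(\sigma_cY)$. Take the reduced echelon basis of $W\otimes L$ with respect to the monomials in the $y_i$. Let $w=y^\alpha+\sum h_{\alpha'}y^{\alpha'}$ be one of its elements, with pivot $y^\alpha$. Comparing the pivot coefficients gives $\sigma_cw=\chi_c^\alpha w$. Thus
$$\sigma_c(h_{\alpha'})\,\chi_c^{\alpha'}=h_{\alpha'}\,\chi_c^{\alpha}\qquad\text{for all }c .$$
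If $h_{\alpha'}\ne0$, then (6) and (a) imply $\prod_it_{(i)}^{\alpha_i'}=\prod_it_{(i)}^{\alpha_i}$. Applying $\omega$ shows that $w$ is an eigenvector of $\lambda$. ∎

**Proposition 2.5.** *Every stable homogeneous ideal of $\operatorname{Sym}V$ with a zero in $\mathbb P(V^*\otimes\Omega)$ is contained in $\mathcal I$. Moreover, $\mathcal R=\mathcal R_Y$.*

*Proof.* The zero set is projective and is preserved by $\lambda$, so it contains a fixed point of $\lambda$. The only fixed points are the $e_i$. The first assertion now follows from (c).

The ideal $\mathcal R$ is stable and contains $\mathcal R_Y$. It contains no power of $z_0$, because $Z>0$ on $\mathbb NA$ and every integer translate of $\mathbb NA$ meets $\mathbb NA$ in a Zariski dense set. By the Nullstellensatz, its image in $\operatorname{Sym}V$ has a projective zero. Hence $\mathcal R\subset\mathcal R_Y$. ∎

This completes the proof of Theorem 1.2(i).

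### 2.4 Homogeneity

*Proof of Theorem 1.2(ii).* The function field $K(X)$ consists of meromorphic functions on $\mathbb C^d$. An algebraic function that is meromorphic on all of $\mathbb C^d$ is rational. Hence $K$ is algebraically closed in $K(X)$, and $X_\Omega$ is irreducible. It contains all the $e_i$, so it spans the projective space.

Let $G$ be the identity component of the stabilizer of $X_\Omega$ in $GL(V\otimes\Omega)$. Its Lie algebra is $\mathfrak g\otimes\Omega$, where
$$\mathfrak g=\{\delta\in\operatorname{End}_KV:\delta\,\mathcal I\subset\mathcal I\}$$
and $\delta$ acts as a derivation. Conjugation by the shifts preserves $\mathfrak g$. The $G$-orbit of a vector of $V^*\otimes\Omega$ has dimension less than $k$ exactly when all the determinants
$$\det(\delta_iF_l)_{1\le i,l\le k}\in\operatorname{Sym}^kV,\qquad \delta_i\in\mathfrak g,\ F_l\in V,$$
vanish at that vector. These determinants generate a stable ideal. By Proposition 2.5, if they vanish at one point of $X_\Omega$, they vanish on all of it.

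Thus all orbits in $X_\Omega$ have the same dimension, and so they are closed. Since $\lambda\subset G$, each orbit contains some $e_i$. There are therefore finitely many orbits, and by irreducibility there is only one.

The radical of $G$ fixes a point of $X_\Omega$ by Borel's fixed point theorem. Being normal, it fixes every point. As $X_\Omega$ is irreducible and spans the space, the radical acts by scalars, and $G$ is reductive. A Borel subgroup also fixes a point of $X_\Omega$. So $V^*\otimes\Omega$ is generated by a highest weight vector, and is an irreducible representation with closed orbit $X_\Omega$.

Let $T$ be a maximal torus containing $\lambda$. Since the $\omega_i$ are distinct, the weight spaces of $T$ are the $r$ lines $\Omega e_i$. All of them are points of $X_\Omega$. The $T$-fixed points of a projective homogeneous space form one orbit of the Weyl group, so the representation is minuscule.

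Hence $X_\Omega$ is projectively equivalent to a complex minuscule variety $X_0$. The Appendix shows that the equivalence can be chosen over $K$. The Euler characteristic of $X_0$ is its number of torus fixed points, which is $r$. The ideal of a highest weight orbit is generated by quadrics, by a theorem of Kostant (see [19]). ∎

**Remark 2.6.** Let $X'\subset\mathbb P(V^*)$ be a smooth variety with a stable ideal, for example $X$. It contains $e_1$, and its tangent space there is preserved by $\lambda$. This tangent space is therefore spanned by $e_1$ and $\dim X'$ of the other $e_i$. Since $X'$ is defined over $K$, their indices form a union of orbits of the stabilizer $\Pi_1$ of $t_{(1)}$.

## 3 Estimation and direct sampling

### 3.1 Closed forms

Let $\mathcal W\subset\mathbb C^m$ be the Zariski closure of $\{\tilde\mu(b):b\in\mathbb NA\}$. The corresponding set for the MLE is the cone over the model, which has dimension $d$.

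**Corollary 3.1.** *The variety $\mathcal W$ is irreducible, and the generic fiber of $A:\mathcal W\to\mathbb C^d$ is the closure of a linear projection of $X$. The following are equivalent:*

1. *$\dim\mathcal W=d$;*
2. *the UMVUE is algebraic over $K$;*
3. *the UMVUE is a rational function of $b$ outside a hypersurface;*
4. *the MLE is rational, that is, $r=1$.*

*Proof.* By Theorem 1.2(i), a polynomial vanishes at all the $\tilde\mu(b)$ if and only if its homogenization in $z_0$ and the $x_jz_{a_j}$ is a relation. So the coordinate ring of $\mathcal W$ is the $\mathbb C$-subalgebra of $K(X)$ generated by the $x_jz_{a_j}/z_0$. By (1), it contains $\mathbb C[b]$. This proves the first sentence and the equivalence of 1 and 2.

Conditions 2 and 3 are equivalent because $K$ is algebraically closed in $K(X)$. Condition 3 says that the line $Kz_0$ is stable, which means $\dim V=1$. ∎

In Example 1.3 we have $m=d+1=4$, so an odds ratio different from one gives $\mathcal W=\mathbb C^4$.

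**Corollary 3.2.** *Suppose that $r$ is prime, or that $r>1$ and $\Pi$ is doubly transitive. Then $X=\mathbb P^{r-1}$. If $\hat\mu_j$ is not rational, the moments*
$$\mathbf E[U_j^k\mid b],\qquad k=1,\dots,r-1,$$
*are algebraically independent over $K$, and every conditional moment is a $K$-linear combination of these and $1$.*

*Proof.* Among minuscule varieties, only projective spaces have a prime number of coordinates. In the doubly transitive case, Remark 2.6 gives $\dim X=r-1$. In both cases $\Pi$ is primitive, so $\hat\mu_j$ generates $\mathbb C(t)$ over $K$. Apply Proposition 2.3 to the exponents $0,a_j,\dots,(r-1)a_j$, and use (2). ∎

### 3.2 The memory of the exact algorithm

The following definition describes implementations that update auxiliary quantities by fixed arithmetic formulas.

**Definition 3.3.** A *rational recursion with $k$ registers* consists of a function $h:\mathbb NA\to\mathbb C^k$ and rational maps $R_0,\dots,R_m$ on $\mathbb C^d\times\mathbb C^k$ such that
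$$\tilde\mu(b)=R_0(b,h(b)),\qquad h(b-a_j)=R_j(b,h(b)).$$
We require this, with the maps regular at $(b,h(b))$, for all $b\in\mathbb NA$ outside a hypersurface and all $j$ with $b-a_j\in\mathbb NA$.

No restriction is placed on the function $h$.

**Theorem 3.4.** *The least number of registers of a rational recursion is $\dim X$. It lies between $\log_2r$ and $r-1$.*

*Proof.* Suppose that a recursion has $k$ registers. For $c\in\mathbb NA$, the ratio $Z(b-c)/Z(b)$ is a constant times a product of UMVUEs along a path from $b$ to $b-c$. It therefore equals a rational function $Q_c(b,h(b))$ on a translate of $\mathbb NA$, outside a hypersurface. Any $k+1$ rational functions of $k$ variables over $K$ are algebraically dependent, and homogenizing the dependence gives a relation. The ratios $z_c/z_0$ with $c\in\mathbb NA$ generate $K(X)$. Hence $\dim X\le k$.

Conversely, represent the basis of Theorem 1.2(ii) by linear forms in $\mathcal S$, and evaluate them at $z_c=Z(b-c)$. This gives a vector $F(b)\in\mathbb C^r$. For $b\in\mathbb NA$ outside a hypersurface, the quantities $Z(b)$, $Z(b-a_j)$ and $F(b-a_j)$ are linear in $F(b)$ with coefficients in $K$. For these $b$, the vector $F(b)$ is nonzero and defines a point of $X_0$. The variety $X_0$ is homogeneous and has an open cell isomorphic to $\mathbb C^{\dim X}$. A very general translate of this cell contains all of these countably many points. Its coordinates serve as registers.

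Finally, $r\le2^{\dim X}$ holds for each entry of the table, and hence for products. ∎

**Example 3.5** (No-three-way interaction). For $2\times3\times3$ tables, the recurrence discussed in [12, 13] uses a vector of length 81. Write the model as $\mu_{1jk}=\pi_{jk}\alpha_j$, $\mu_{2jk}=\pi_{jk}\eta_k$. Eliminating the $\pi_{jk}$ turns (3) into the critical point equations on $\mathbb P^5$ of
$$\prod_j\alpha_j^{u_{1j\cdot}}\prod_k\eta_k^{u_{2\cdot k}}\prod_{j,k}(\alpha_j+\eta_k)^{-u_{\cdot jk}} .$$
The linear factors form the graphic arrangement of $K_{1,3,3}$. By [16], the number of critical points is its beta invariant. This is the absolute value of the linear coefficient of the chromatic polynomial of $K_{3,3}$, which is
$$s(s-1)^3+3s(s-1)(s-2)^3+s(s-1)(s-2)(s-3)^3 .$$
Thus $r=|-1+24-54|=31$, a prime, and $X=\mathbb P^{30}$. Exactly 30 registers are needed, although the table has only four free cells.

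Likewise, the binary four-cycle model has ML degree 13 [5], and so it needs exactly 12 registers.

### 3.3 Two-way contingency tables with Cauchy odds ratios

When $X$ is not a projective space, its quadratic equations save memory. The saving can be exponential. Consider $p\times q$ tables with $p,q\ge2$ and fixed margins. Put $N=p+q$ and take the weights
$$x_{ij}=\frac1{\gamma_{p+j}-\gamma_i},\qquad \gamma_1<\dots<\gamma_N .\tag{8}$$
Rescaling the rows or columns of $x$ does not change the model.

The integrals attached to (8) are known to have an exterior power structure [8, 21], and the case of unit margins is related to Borchardt's identity [1]. Here we identify the UMVUE variety and derive a sampler from it.

**Proposition 3.6.** *For the weights (8), $r=\binom{N-2}{p-1}$ and $X=\mathrm{Gr}(p-1,N-2)$. If $u_{i\cdot}$ and $u_{\cdot j}$ are positive, then for all $k$ and $l$,*
$$\theta_{kl}\,\tilde\mu_{kl}(b-a_{ij})=\tilde\mu_{kl}(b)-\frac{\tilde\mu_{kj}(b)\,\tilde\mu_{il}(b)}{\tilde\mu_{ij}(b)},\qquad \theta_{kl}:=1-\frac{x_{il}x_{kj}}{x_{ij}x_{kl}} .\tag{9}$$

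*Proof.* Use $s=(-u_{1\cdot},\dots,-u_{p\cdot},u_{\cdot1},\dots,u_{\cdot q})$, whose entries sum to zero, in place of $b$. Let $E_p$ be the identity matrix. By Lagrange interpolation, the row space of $(E_p\,|\,x)$ and its orthogonal complement are
$$\{(\kappa_kP(\gamma_k))_k:\deg P<p\}\quad\text{and}\quad\{(\kappa'_kQ(\gamma_k))_k:\deg Q<q\},$$
with nonzero constants $\kappa_k$ and $\kappa_k'$.

*(ML degree)* For $\mu_{ij}=x_{ij}\alpha_i\eta_j$, the equations (3) say that $s$ is the entrywise product of $(\alpha,x^\top\alpha)$ and $(-x\eta,\eta)$. These vectors range over the two spaces above. So (3) becomes $PQ=R$, where $R$ is the generic polynomial of degree $N-2$ determined by $s_k=\kappa_k\kappa'_kR(\gamma_k)$. This gives the value of $r$. It also shows that $\Pi$ acts as the symmetric group of the roots of $R$ acts on their $(p-1)$-subsets.

*(Coordinates)* For a sequence $M$ of $p$ distinct indices in $[N]=\{1,\dots,N\}$, let $\Delta_M$ be the corresponding minor of $(E_p\,|\,x)$. Let $w_M$ be $Z(b)$ times the conditional expectation of the same minor of $\big(E_p\,|\,(U_{ij}/u_{\cdot j})\big)$. Put $\Phi(s)=Z(b)\prod_ju_{\cdot j}!$. By (2),
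$$w_M\prod_ju_{\cdot j}!=\Delta_M\,\Phi(s+1_{[p]}-1_M),\tag{10}$$
where $1_M$ is the indicator vector. In particular, $w_M$ defines an element of $V$.

The row space of the random matrix contains the all-ones vector $\mathbf 1$ and lies in $s^\perp$. Hence the $w_M$ define an element
$$w\in\Big(\bigwedge\nolimits^{p-1}\big(s^\perp/\langle\mathbf 1\rangle\big)\Big)\otimes V .$$
For $k\ne l$, the differences $v_h-v_k$ with $h\ne k,l$ are coordinates on $s^\perp/\langle\mathbf 1\rangle$. In these coordinates the components of $w$ are the $r$ elements $w_{kH}$, where $H$ runs over the $(p-1)$-subsets of $[N]\setminus\{k,l\}$.

*(Stability)* By (10), the shift $s\mapsto s+1_k-1_l$ sends $w_{kH}$ to
$$\frac{\Delta_{kH}}{\Delta_{lH}}\,w_{lH}=\frac{\kappa_k}{\kappa_l}\prod_{h\in H}\frac{\gamma_h-\gamma_k}{\gamma_h-\gamma_l}\;w_{lH},\tag{11}$$
up to a factor in $K^*$ that does not depend on $H$. This diagonal form of contiguity is due to Goto and Matsumoto [6]. It shows that the $w_M$ span a stable subspace, and this subspace contains $w_{[p]}=z_0$. So the $w_{kH}$ form a basis of $V$, and the Plücker equations for $w$ define a Grassmannian $X'\subset\mathbb P(V^*)$. The factors in (11) come from a diagonal change of coordinates, so the ideal of $X'$ is stable. Proposition 2.5 gives $X\subset X'$.

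*(Equality)* The orbits of $\Pi_1$ on the other solutions have sizes $\binom{p-1}k\binom{q-1}k$ for $1\le k<\min(p,q)$. All but at most one of these sizes are at least $(p-1)(q-1)=\dim X'$. By Remark 2.6, the tangent directions of $X'$ at $e_1$ form a single orbit. Those of $X$ form a nonempty invariant subset of it. Hence $X=X'$.

The three-term Plücker equations now read
$$\mathbf E[U_{ij}U_{kl}-U_{il}U_{kj}\mid b]=\tilde\mu_{ij}\tilde\mu_{kl}-\tilde\mu_{il}\tilde\mu_{kj}.$$
They hold for every $b\in\mathbb NA$ by Theorem 1.2(i). By (2), the left side is $\theta_{kl}\,\tilde\mu_{ij}(b)\,\tilde\mu_{kl}(b-a_{ij})$. This proves (9). ∎

Equation (9) can also be solved in the opposite direction. Put $D_{kl}=\theta_{kl}\tilde\mu_{kl}(b-a_{ij})$. The table $\tilde\mu(b)-D$ has rank one and total $u_{i\cdot}u_{\cdot j}/\tilde\mu_{ij}(b)>0$. It is therefore determined by its margins:
$$\tilde\mu_{kl}(b)=D_{kl}+\frac{(u_{k\cdot}-D_{k\cdot})(u_{\cdot l}-D_{\cdot l})}{n-D_{\cdot\cdot}} .\tag{12}$$

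**Algorithm 1.**

*Input:* Weights of the form (8) and a table with margins $b$.

*Output:* A table following the conditional distribution given $b$.

- *Step 1:* Start from $\tilde\mu(0)=0$. Add the counts of the given table one at a time, using (12), to obtain $\tilde\mu(b)$.
- *Step 2:* Choose a cell $(i,j)$ with probability proportional to $\tilde\mu_{ij}(b)$.
- *Step 3:* Compute $\tilde\mu_{kl}(b-a_{ij})$ from (9) for $k\ne i$ and $l\ne j$. Fill in row $i$ and column $j$ from the margins.
- *Step 4:* Replace $b$ by $b-a_{ij}$. If $b\ne0$, return to Step 2. Otherwise, output the number of times each cell was chosen.

For $k\ne i$ and $l\ne j$ we have $\theta_{kl}\ne0$, so no division by zero occurs for any margins. The algorithm is exact and uses $O(pqn)$ arithmetic operations, including the initialization. For a $10\times10$ table it carries 81 free quantities, whereas the linear recurrence has rank $48{,}620$.

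## 4 Discussion

The ML degree counts the complex solutions of the likelihood equations, and only one of these is an estimate. Theorem 1.2 shows that all of them govern exact conditional inference, as the torus fixed points of the UMVUE variety.

Mano [12] observed that the direct sampling algorithm needs only the UMVUE at each step. Theorem 3.4 measures what is needed to pass from one step to the next. For Cauchy odds ratios, the current UMVUE suffices. For the no-three-way interaction model in Example 3.5, it does not.

The lower bound concerns rational recursions and does not restrict samplers of other kinds. The matching upper bound allows an exceptional hypersurface, which an implementation would have to treat separately. We have not classified which minuscule varieties occur, nor computed $\dim\mathcal W$ for general graphical models.

## Appendix

We show that $X$ is projectively equivalent to $X_0$ over $K$. We use the theorem of Raghunathan and Ramanathan [18]: over a field $k$ of characteristic zero, every torsor on $\mathbb A^1_k$ under a connected reductive $k$-group is pulled back from $k$.

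Write $K=k(s)$, where $s$ is one of the coordinates of $b$. The variety $X$ is a form of $X_0$, so it defines an $\operatorname{Aut}(X_0)$-torsor over a nonempty open set $O\subset\mathbb A^1_k$. Since $\mathcal I$ is stable, $X$ is isomorphic to each of its shifts. For a large integer $l$, the translate $O+l$ contains the finite set $\mathbb A^1_k\setminus O$. Remove from $O+l$ the finitely many points of $O$ at which the torsor and its translate are not identified by this isomorphism. The two torsors then glue to a torsor on $\mathbb A^1_k$.

After twisting the group by the fiber over $0$, we may assume that this fiber is trivial. The induced torsor under the component group is a finite étale cover of $\mathbb A^1_k$ with a rational point, so it has a section. The structure group therefore reduces to its identity component, which is semisimple. By [18], $X\cong X_1\otimes_kK$ for a form $X_1$ of $X_0$ over $k$.

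Specializing $s$ to a general element of $k$ shows that $X_1$ is isomorphic to its shifts in the remaining variables. By induction, $X\cong X_0\otimes_{\mathbb C}K$. Each side is embedded by the complete linear system of its minimal ample line bundle, so this isomorphism is induced by a linear map over $K$. ∎
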